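# A short proof of the error bounds for eliciting Von Neumann–Morgenstern utility from noisy choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Liu recently established finite-sample error bounds for the maximum likelihood estimate of a non-parametric Von Neumann–Morgenstern (VNM) utility function, based on pairwise lottery comparisons with Gumbel response error. We give a short, self-contained proof of these bounds, with the same assumptions and no loss in any constant. The proof applies one inequality for second differences twice and integrates the likelihood ratio against a Gaussian weight. It uses no score vector, Hessian matrix, matrix inverse or first-order optimality condition, and its only tail bound is Markov's inequality.

**Keywords:** VNM utility, pairwise comparison, response error, maximum likelihood, method of mixtures

## 1 Introduction

A standard way to learn the risk attitude of a decision-maker (DM) is to offer pairs of lotteries and record which one is taken. If the answers are reliable, each of them imposes a linear constraint on the DM's utility function [1]. If they are not, one usually adds a random error to the utility of each alternative. Gumbel errors lead to the Bradley–Terry–Luce (BTL) model [10], which can be fitted by maximum likelihood estimation (MLE).

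Chen and Liu [4] carry out this program for an increasing, concave and Lipschitz VNM utility function and an unknown error scale. Their main statistical result [4, Theorem 2] bounds the estimation error in the norm induced by the queries. Their $\ell_2$, $\ell_\infty$ and Kolmogorov bounds [4, Proposition 5 and Theorem 3] are deduced from it.

One line of research proves such bounds through the *score*, the gradient of the log-likelihood at the true parameter. Shah et al. [12] and Zhu et al. [14, Lemma 3.1] use strong concavity to bound the error by a dual norm of the score, and then show that this norm concentrates. The proof in [4] has the same form. It writes the squared dual norm as a quadratic form and estimates two traces and an operator norm by diagonalization. It then applies Hoeffding's lemma and the tail inequality of Hsu et al. [6]. Recent work on related estimators also goes through the score. Vojnović and Wang [13] control it by bounded differences in the hypergraph $\beta$-model, and Li and Xu [9] expand the score equation to treat the unconstrained MLE.

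A second line of research uses the *method of mixtures* [11], in which the likelihood ratio is averaged over a prior. Lee et al. [8] take a uniform prior and obtain a radius that grows logarithmically with the sample size. A weight centered at the true parameter can remove such logarithms; see Brinda and Klusowski [2]. The work closest to ours is that of Clerico et al. [5]. They derive confidence sets for generalized linear models from regret bounds for exponential weights, expressed through Bregman divergences at a regularized MLE. They allow the prior to depend on the true parameter, and they treat fixed designs in [5, Section 4.1.2].

In this paper, we take from the second line the idea of a Gaussian mixture centered at the truth. We bound the mixture from below by *reflecting it about the midpoint between the estimate and the truth*. Both halves of the argument then become statements about second differences, in which the score does not appear. Our contributions are the following.

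- We prove [4, Theorem 2] in full, for any number of queries and any rank of the information matrix. The ingredients are a scalar Taylor formula, a Gaussian integral and Markov's inequality.
- We recover the $\ell_2$, $\ell_\infty$ and Kolmogorov bounds, the last with half the approximation term. All the bounds hold on a single event, which does not depend on the regularization parameter.

Section 2 sets up the model. Section 3 gives the proofs and compares them with earlier arguments, and Section 4 closes the paper.

## 2 VNM utility and choices with response error

This section recalls the setting of [4] and records the one probabilistic identity that we need.

### 2.1 The utility model

Fix constants $\bar b,\bar c,L>0$. Let $\mathcal U_c$ be the set of nondecreasing, concave, $L$-Lipschitz functions $u$ on $[0,\bar b]$ with $u(0)=0$ and $u(\bar b)=1$. The DM is shown $K$ fixed pairs $(W_k,Y_k)$ of finitely supported lotteries with outcomes in $[0,\bar b]$.

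**Assumption 1.** There are $u^*\in\mathcal U_c$ and $\sigma^*\ge1/\bar c$ such that the DM gives each presented lottery $X$ the value $U(X)=\mathbb E[u^*(X)]+\varepsilon$. The $2K$ errors are independent $\mathrm{Gumbel}(0,\sigma^*)$ variables. The response is $Z_k=1$ if $U(W_k)\ge U(Y_k)$, and $Z_k=-1$ otherwise.

The quantity to be estimated is the adjusted utility $v^*:=u^*/\sigma^*$. It belongs to
$$
\mathcal V:=\{\gamma u:\ u\in\mathcal U_c,\ 0\le\gamma\le\bar c\},
$$
where, as in [4], $\gamma=0$ represents $\sigma=+\infty$.

### 2.2 Likelihood of the observed choices

Let $0=y_1<\dots<y_N=\bar b$ consist of the two endpoints and all outcomes of the lotteries. Define $P\in\mathbb R^{K\times(N-1)}$ by
$$
P_{kj}:=\mathbb P[W_k=y_j]-\mathbb P[Y_k=y_j],\qquad k=1,\dots,K,\quad j=2,\dots,N,
$$
and put $\Sigma_D:=P^\top P/K$ and $R:=\operatorname{rank}\Sigma_D=\operatorname{rank}P$.

For $v\in\mathcal V$, write $\theta(v):=(v(y_2),\dots,v(y_N))^\top$. Since $v(0)=0$, the $k$-th entry of $P\theta(v)$ is $\mathbb E[v(W_k)]-\mathbb E[v(Y_k)]$. As $0\le v\le\bar c$, it follows that
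$$
\theta(v)\in[0,\bar c]^{N-1},\qquad P\theta(v)\in[-\bar c,\bar c]^K. \tag{1}
$$
Set $\theta^*:=\theta(v^*)$ and $s^*:=P\theta^*$.

The variable $e^{-U(X)/\sigma^*}$ is exponential with rate $e^{\mathbb E[v^*(X)]}$. Of two independent exponential variables, each is the smaller with probability proportional to its rate. This gives the usual logit formula $\mathbb P[Z_k=z]=1/(1+e^{-zs^*_k})$ for $z=\pm1$. Accordingly, we define the log-likelihood on all of $\mathbb R^K$ by
$$
\ell(s):=-\sum_{k=1}^K\log\bigl(1+e^{-Z_ks_k}\bigr).
$$
Likelihood ratios have mean one: for every fixed $s\in\mathbb R^K$,
$$
\mathbb E\bigl[e^{\ell(s)-\ell(s^*)}\bigr]=\sum_{z\in\{-1,1\}^K}\ \prod_{k=1}^K\frac1{1+e^{-z_ks_k}}=1. \tag{2}
$$

## 3 Error bounds from pairwise comparison data

We first specify the estimator. We then prove the main bound in Theorem 1 and pass to the other distances in Proposition 1 and Theorem 2.

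### 3.1 The MLE

Let $\hat v=\hat u_{\rm MLE}/\hat\sigma_{\rm MLE}$ maximize $\ell(P\theta(v))$ over $v\in\mathcal V$, with ties broken by any fixed rule. A maximizer exists because $\mathcal V$ is compact in the uniform norm. Linear interpolation at $y_1,\dots,y_N$ maps $\mathcal V$ into itself and preserves $\theta(v)$. Hence $\hat v$ may be taken piecewise linear, which is the choice made in [4]; our results hold for any maximizer.

Put $\hat\theta:=\theta(\hat v)$ and $\hat s:=P\hat\theta$. Optimality will be used only through
$$
\ell(\hat s)\ge\ell(s^*). \tag{3}
$$

### 3.2 Finite-sample bounds for the MLE

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M^2:=x^\top Mx$. For $\delta\in(0,1)$ and $\lambda\ge0$, the constants of [4] are
$$
\omega:=\frac1{2+2e^{2\bar c}}\le\frac14,\qquad
A:=\frac{R+2\sqrt{R\log(1/\delta)}+2\log(1/\delta)}{\omega^2K},
$$
$$
C_\lambda:=\sqrt A+\sqrt{A+\lambda\bar c^2(N-1)}.
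$$

**Lemma 1.** *For all $s,h\in\mathbb R^K$, the second difference $2\ell(s)-\ell(s+h)-\ell(s-h)$ is at most $\|h\|^2/4$. If $s+h$ and $s-h$ both lie in $[-\bar c,\bar c]^K$, it is at least $\omega\|h\|^2$.*

*Proof.* Let $g(r):=\log(1+e^{-r})$. Then $g''(r)=1/(2+e^r+e^{-r})$ is at most $1/4$ on $\mathbb R$ and at least $\omega$ on $[-\bar c,\bar c]$. By Taylor's formula,
$$
g(r+a)+g(r-a)-2g(r)=\tfrac12a^2\bigl(g''(r_1)+g''(r_2)\bigr)
$$
for some $r_1,r_2$ between $r-a$ and $r+a$. Take $r=Z_ks_k$ and $a=Z_kh_k$, and sum over $k$. ∎

The next statement is [4, Theorem 2]. There the vectors carry an additional zero coordinate for $y_1$, which the matrix $Q$ in the norm deletes.

**Theorem 1.** *Let Assumption 1 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$
\|\hat\theta-\theta^*\|_{\Sigma_D+\lambda\mathbf I}\le C_\lambda\qquad\text{for all }\lambda\ge0.
$$

*Proof.* Let $H\subseteq\mathbb R^K$ be the range of $P$, which is a fixed subspace of dimension $R$. Define
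$$
m:=\frac{\hat s-s^*}2\in H,\qquad F(x):=\ell(s^*+x)-\ell(s^*)-\frac\omega4\|x\|^2\quad(x\in H).
$$
Step 1 bounds the error by $F(m)$, Step 2 bounds the mean of $e^{F(m)}$, and Step 3 combines the two.

<u>Step 1.</u> The point $s^*+m$ is the midpoint of $s^*$ and $\hat s$, which lie in $[-\bar c,\bar c]^K$ by (1). The lower bound in Lemma 1 and (3) give
$$
2\ell(s^*+m)\ge\ell(\hat s)+\ell(s^*)+\omega\|m\|^2\ge2\ell(s^*)+\omega\|m\|^2 .
$$
Hence
$$
F(m)\ge\frac\omega4\|m\|^2=\frac\omega{16}\|\hat s-s^*\|^2. \tag{4}
$$

<u>Step 2.</u> We claim that
$$
\mathbb E\bigl[e^{F(m)}\bigr]\le\Bigl(1+\frac1{2\omega}\Bigr)^{R/2}. \tag{5}
$$
If $R=0$, both sides equal $1$, so let $R\ge1$. The upper bound in Lemma 1 and the parallelogram law give
$$
\frac{F(m+h)+F(m-h)}2\ge F(m)-\frac{1+2\omega}8\|h\|^2\qquad(h\in H).
$$
For each realization of the responses, the maps $h\mapsto m\pm h$ preserve Lebesgue measure on $H$. By convexity of the exponential,
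$$
\int_He^{F(x)}dx=\int_H\frac{e^{F(m+h)}+e^{F(m-h)}}2\,dh\ \ge\ e^{F(m)}\int_He^{-(1+2\omega)\|h\|^2/8}\,dh .
$$
Now take expectations, which are finite sums. By (2), the left side has mean $\int_He^{-\omega\|x\|^2/4}dx$. Since $\int_He^{-a\|x\|^2}dx=(\pi/a)^{R/2}$ for $a>0$, we obtain (5).

<u>Step 3.</u> By (4), (5) and Markov's inequality, with probability at least $1-\delta$,
$$
\|\hat s-s^*\|^2\le\frac{8R}\omega\log\Bigl(1+\frac1{2\omega}\Bigr)+\frac{16}\omega\log\frac1\delta. \tag{6}
$$
Since $\log(1+x)\le x$ and $\omega\le1/4$, the right side is at most $4\bigl(R+\log(1/\delta)\bigr)/\omega^2\le4KA$. On this event, (1) yields, for every $\lambda\ge0$,
$$
\|\hat\theta-\theta^*\|^2_{\Sigma_D+\lambda\mathbf I}
=\frac{\|\hat s-s^*\|^2}K+\lambda\|\hat\theta-\theta^*\|^2
\le4A+\lambda\bar c^2(N-1)\le C_\lambda^2 .
$$
The last inequality holds because the cross term in $C_\lambda^2$ is at least $2A$. ∎

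Let $\bar\lambda\ge0$ be the smallest eigenvalue of $\Sigma_D$. The errors at the breakpoints [4, Proposition 5] are controlled as follows.

**Proposition 1.** *On the event of Theorem 1, for every $\lambda\ge0$ with $\bar\lambda+\lambda>0$,*
$$
\|\hat\theta-\theta^*\|_\infty\le\|\hat\theta-\theta^*\|\le\frac{C_\lambda}{\sqrt{\bar\lambda+\lambda}}.
$$

*Proof.* Every vector $x$ satisfies $\|x\|_\infty\le\|x\|$ and $(\bar\lambda+\lambda)\|x\|^2\le\|x\|^2_{\Sigma_D+\lambda\mathbf I}$. ∎

It remains to control the utility function between the breakpoints. Let $\mu_N:=\max_{2\le j\le N}(y_j-y_{j-1})$. The next result is the Kolmogorov bound of [4, Theorem 3], with $L\bar c\mu_N/2$ in place of $L\bar c\mu_N$.

**Theorem 2.** *On the event of Theorem 1, for every $\lambda\ge0$ with $\bar\lambda+\lambda>0$,*
$$
\sup_{y\in[0,\bar b]}|\hat v(y)-v^*(y)|\le\frac{L\bar c\mu_N}2+\frac{C_\lambda}{\sqrt{\bar\lambda+\lambda}}.
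$$

*Proof.* Over any interval $[y,y']$, the increments of $\hat v$ and $v^*$ both lie in $[0,L\bar c(y'-y)]$. Thus $\hat v-v^*$ is $L\bar c$-Lipschitz. It vanishes at $y_1$, and Proposition 1 bounds it at $y_2,\dots,y_N$. Every point of $[0,\bar b]$ is within $\mu_N/2$ of one of these breakpoints. ∎

### 3.3 Interpretation and comparison with earlier proofs

**Relation to the score method.** The proofs in [4, 12, 14] use a lower curvature bound, as we do, but then have to control a random vector. That route can be shortened by projecting the score onto $H$ and reproving the required case of [6], whose proof is itself a Gaussian integration. Even then, one must compute the score, check that it is centered, prove that it is sub-Gaussian, and relate its projection to the error by duality. In Step 2 the integration is applied directly to the likelihood ratio, whose mean is known exactly from (2). These four tasks are replaced by a second use of Lemma 1.

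**Relation to mixture methods.** Bounding a Gaussian mixture from below by means of an upper curvature bound is a known device; see Kakade and Ng [7]. The midpoint gap of an exponential family is the classical Bhattacharyya distance, and it appears in [5, Theorem 2.4] for the iterates of an online algorithm. The simplification here comes from using the midpoint as the center of the integral. Pairing $m+h$ with $m-h$ cancels the linear term, so the center need not maximize anything. No regularized estimator, Bregman divergence or regret bound has to be introduced, and (4) turns the value at the center directly into the estimation error.

**Dependence on $\bar c$.** Lemma 1, and hence (6), remains valid with $1/(2+2e^{\bar c})$ in place of $\omega$. Therefore, with probability at least $1-\delta$,
$$
\|\hat\theta-\theta^*\|^2_{\Sigma_D}\le\frac{16(1+e^{\bar c})}K\Bigl(R\log(2+e^{\bar c})+2\log\frac1\delta\Bigr).
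$$
This grows like $\bar c\,e^{\bar c}$, whereas $C_0^2=4A$ grows like $e^{4\bar c}$. Gains of this kind are a known feature of likelihood-ratio methods [5, 8], and we claim no novelty for this dependence.

**Roles of $N$ and $K$.** If $\bar\lambda>0$, taking $\lambda=0$ gives the estimation term $2\sqrt{A/\bar\lambda}$ in Proposition 1 and Theorem 2. If $\bar\lambda=0$, this term is at most $2\sqrt{A/\lambda+\bar c^2(N-1)}$ for every $\lambda>0$. Together with $R\le N-1$, these give the explicit inequalities in [4, Corollaries 1 and 2].

The rate $O(\sqrt{N/K})$ stated in those corollaries treats $\bar\lambda$ as a constant, which needs care when $N$ grows. Each row of $P$ has squared norm at most $2$, so $\bar\lambda\le\operatorname{tr}(\Sigma_D)/(N-1)\le2/(N-1)$. We therefore keep $\bar\lambda$ explicit and do not assert convergence under $N=o(K)$ alone.

## 4 Conclusion

The finite-sample bounds of Chen and Liu follow from a short chain of observations. If the estimate is far from the truth and at least as likely, then the likelihood ratio is large at their midpoint. Bounded curvature makes its Gaussian average large as well. This is improbable, because a likelihood ratio has mean one.

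The bound $\bar c$ supplies the curvature used in Step 1. Without such a bound, even the log-likelihood ratio can acquire a logarithmic factor in the sample size [3]. The proof also needs the queries to be fixed in advance, as in [4], so that the subspace $H$ in Step 2 is not random. Adaptive questionnaires are not covered by this argument.
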